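# Overfitted normal mixtures: valid Bayesian inference for distribution functions and quantile regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the frequentist validity of posterior inference in a finite mixture of multivariate normals for $d$ continuous and a fixed number of discrete variables. The prior is the conjugate Dirichlet and Normal–Wishart prior with a gamma scale factor added to each component. The true density is positive and has all moments, and its logarithm has Hölder smoothness $\beta>d/2$ with polynomially growing local norms. The number of components lies between $n^{\kappa_1}$ and $n^{\kappa_2}$, where $d/(2\beta+d)<\kappa_1\le\kappa_2<1/2$, and may otherwise be chosen from the data in any way. Under these conditions we prove a functional Bernstein–von Mises theorem that covers indicators of polyhedra with a bounded number of faces. Hence the uncorrected posterior yields asymptotically exact inference for the distribution function, for least squares, and for the linear quantile regression process, with misspecification-robust variances. Counterexamples show that the conclusion can fail if the number of components has a fixed prior and, for $d=1$, if the scale factors are dropped.

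*Keywords:* Mixture of normal distributions; Bernstein–von Mises theorem; Quantile regression; Robust inference

## 1. Introduction

In this paper, we ask whether credible sets from a finite mixture of multivariate normals (FMMN) are confidence sets. The model describes the joint distribution of continuous and discrete variables, and parameters of interest are computed from posterior draws of that distribution. We show that, with many components and a small change to the prior, these draws fluctuate around the empirical distribution like a Brownian bridge scaled by $n^{-1/2}$. The result requires a positive, sufficiently smooth density with all moments. It allows discontinuous functions of the data, so it applies to quantiles and to quantile regression.

Norets and Pelenis (2012) proposed FMMN as a Bayesian counterpart of least squares with robust standard errors and of quantile regression, and they proved consistency. The appeal of the classical methods, however, lies in valid standard errors, on which consistency is silent. There is also a reason for doubt. A prior suited to density estimation smooths away small features, and their effect on a quantile can exceed its sampling error. We show that this does happen under a fixed prior on the number of components.

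The remedy is to overfit. If the number of components is polynomially larger than the density requires, and polynomially smaller than $\sqrt n$, the posterior scatters the redundant components over the parameter space. Perturbing their weights reproduces the coarse part of any direction in which we want to move the density.

The remaining fine part can be written as a *positive* mixture of narrow normals. It is controlled by a one-sided inequality, which says that one more component cannot improve the likelihood much. A jump across a hyperplane needs only normals that are thin in one direction. For this reason, component-specific full covariance matrices allow us to treat quantile regression in every dimension.

Sections 2 and 3 describe the model and its estimation. Section 4 reviews earlier work and states the theorems. Section 5 applies them to regression. Proofs are collected in the Appendix.

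## 2. Finite mixture of normals model

### 2.1. Observables

An observation is $y=(y_c,y_{-c})$, where $y_c\in\mathbb R^d$ and $d\ge1$. The $K\ge0$ discrete variables are coded as in Norets and Pelenis (2012): $y_{-c}$ is an element of a finite partition $\mathcal D$ of $\mathbb R^K$ into boxes with nonempty interiors. Let $\bar d=d+K$, and let $\phi(\cdot;\mu,H^{-1})$ be the normal density on $\mathbb R^{\bar d}$ with parameter $\theta=(\mu,H)$. Model $\mathcal M_m$ has density

$$p(y)=\sum_{j=1}^m\alpha_jk_{\theta_j}(y),\qquad k_\theta(y)=\int_{y_{-c}}\phi(y_c,z;\mu,H^{-1})\,dz, \tag{1}$$

with respect to the product of the Lebesgue and counting measures.

The sample $Y_n=(y_1,\dots,y_n)$ is i.i.d. from a distribution $F$ with density $f$. We write $P$ for the distribution with density $p$, $P_n$ for the empirical distribution, and $P\psi=\int\psi\,dP$.

### 2.2. Prior

The weights are Dirichlet$(a,\dots,a)$. Independently of them and across $j$,

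$$\tau_j\sim\text{Gamma}(a_\tau,b_\tau),\quad H_j\mid\tau_j\sim\text{Wishart}\big(\nu_0,(\tau_jS)^{-1}\big),\quad \mu_j\mid H_j,\tau_j\sim N\big(\mu_0,(\tau_j\lambda_0H_j)^{-1}\big).$$

The hyperparameters are fixed: $a,a_\tau,b_\tau,\lambda_0>0$, $S$ is positive definite, and $\nu_0>\bar d+1$. Setting $\tau_j\equiv1$ gives the prior of Norets and Pelenis (2012). Gamma mixing of Wishart priors is a familiar device; see Huang and Wand (2013).

Let $Q(\theta)=\operatorname{tr}(SH)+\lambda_0(\mu-\mu_0)'H(\mu-\mu_0)$ and $a^*=a_\tau+\bar d(\nu_0+1)/2$. The marginal prior $G_0$ of $\theta_j$ has density proportional to

$$|H|^{(\nu_0-\bar d)/2}\,\big(b_\tau+Q(\theta)/2\big)^{-a^*}. \tag{2}$$

Thus narrow components have polynomially small, rather than exponentially small, prior probability.

## 3. Estimation method

The Gibbs sampler of Norets and Pelenis (2012) applies with $(S,\lambda_0)$ replaced by $(\tau_jS,\tau_j\lambda_0)$ and one additional block,

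$$\tau_j\mid\cdots\sim\text{Gamma}\big(a^*,\ b_\tau+Q(\theta_j)/2\big). \tag{3}$$

A parameter defined as a functional of $P$ is evaluated at each draw. No recentering or variance adjustment is applied.

## 4. Asymptotic normality of the posterior

### 4.1. Existing results

Functional Bernstein–von Mises (BvM) theorems are classical for the Dirichlet process and the Bayesian bootstrap (Lo, 1983; Ray and van der Vaart, 2021). Hahn (1997) and Chamberlain and Imbens (2003) apply the latter to quantile regression. These posteriors are discrete and do not provide densities.

For densities, Rivoirard and Rousseau (2012) and Castillo and Rousseau (2015) obtain BvM theorems for functionals under series-type priors. They also show that a prior on the model dimension can cause bias. Castillo and Nickl (2014) prove a Donsker theorem for the posterior distribution function under histogram and wavelet priors on an interval. Rosa (2026) develops a general approach based on Stein's method. The change of variables in our proof follows this literature.

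For normal mixtures, contraction rates are well understood (Kruijer et al., 2010; Shen et al., 2013; Norets and Pelenis, 2022). Chae et al. (2019) and Franssen et al. (2024) prove BvM theorems for structural parameters of semiparametric mixtures in which the least favorable direction has a special form. Yiu et al. (2025) obtain valid inference by correcting posterior draws with the influence function. Rousseau and Mengersen (2011) study overfitted mixtures with a fixed number of components. We are not aware of an earlier BvM theorem for the distribution function or the quantile regression process under an uncorrected nonparametric normal mixture posterior.

Three further ideas are borrowed. Our one-sided inequality is a posterior version of the gradient condition of Lindsay (1983). The iterated kernel correction in Lemma 1 is used by Kruijer et al. (2010). Representing jumps by functions that are thin in one direction is the idea behind ridgelets (Candès, 2001).

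### 4.2. Theoretical results

Let $\mathcal H^\beta$ be the set of functions on $\mathbb R^d$ whose Hölder norm of order $\beta$ on the unit ball centered at $x$ is at most $C(1+|x|)^C$, for some $C$ and all $x$.

Fix an integer $q\ge1$. Let $\mathcal A_q$ consist of the sets whose section at each value of $y_{-c}$ is an intersection of at most $q$ open or closed half-spaces. Empty and full sections are allowed. For a finite set $\Psi$ of functions, put

$$\mathcal F=\{\psi_01_A:\ \psi_0\in\Psi,\ A\in\mathcal A_q\}.$$

Let $\mathbb G$ be the $F$-Brownian bridge, that is, the centered Gaussian process with covariance $\operatorname{Cov}_F(\psi,\psi')$. Let $d_{BL}$ be the bounded Lipschitz distance between laws on $\ell^\infty(\mathcal F)$, and $d_H^2(p,f)=\int(\sqrt p-\sqrt f)^2$. Outer probabilities are used where needed.

**Theorem 1.** *Suppose that the prior is as in Section 2.2 and that*

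1. *for every $l\in\mathcal D$, $f(\cdot,l)>0$ and $\log f(\cdot,l)\in\mathcal H^\beta$, where $\beta>d/2$;*
2. *all moments of $y_c$ are finite;*
3. *every $\psi_0\in\Psi$ satisfies $\psi_0(\cdot,l)\in\mathcal H^\beta$ for all $l$, and $|\psi_0(y)|\le C(1+|y_c|^2)$;*
4. *$d/(2\beta+d)<\kappa_1\le\kappa_2<1/2$.*

*Then, in probability,*

$$\max_{n^{\kappa_1}\le m\le n^{\kappa_2}}d_{BL}\Big(\mathcal L\big(\sqrt n(P-P_n)\mid Y_n,\mathcal M_m\big),\ \mathcal L(\mathbb G)\Big)\to0 .$$

*Moreover, for some $C$, the posterior probability of $\{d_H^2(p,f)>Cm\log n/n\}$ tends to zero in probability, uniformly over the same $m$.*

Because the convergence is uniform in $m$, the number of components can be selected within this range by log scores, marginal likelihood or any other rule. It can also be given any prior supported on the range.

If $\kappa_2$ is close to $d/(2\beta+d)$, the Hellinger rate is within an arbitrarily small power of $n$ of the usual minimax rate $n^{-\beta/(2\beta+d)}$. The same posterior then estimates both the density and its functionals well.

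Conditions 1 and 2 hold, for example, when each $f(\cdot,l)$ is a finite normal mixture or a product of logistic densities, multiplied by any function with bounded $\beta$-Hölder norm that is bounded away from zero. They exclude bounded supports and polynomial tails. We do not claim that $\beta>d/2$ or the endpoints in condition 4 are sharp.

The next theorem shows that neither the growing lower bound on $m$ nor the scale factors can simply be removed.

**Theorem 2.** *Let $K=0$.*

*(i) Suppose that $m$ has a prior that does not depend on $n$ and is positive on all positive integers. There is an $f$ satisfying conditions 1 and 2 for every $\beta$ such that the equal-tailed credible interval for $P(y_{c,1}\le0)$, at any fixed level in $(0,1)$, has coverage tending to zero along a subsequence.*

*(ii) Let $d=1$, $\beta>1/2$ and $\tau_j\equiv1$. Suppose that $m=m_n\to\infty$ and $m_n\le n^\kappa$, where $\kappa<1/(\beta+1)$. There is an $f$ satisfying conditions 1 and 2 such that, along a subsequence, $\sqrt n\sup_t|P(y\le t)-F(y\le t)|\to\infty$ in probability under the joint law of the sample and a posterior draw.*

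The range in (ii) overlaps that of Theorem 1 for every $\beta>1/2$. Part (i) is an instance of the nonuniformity caused by consistent model selection (Leeb and Pötscher, 2005).

## 5. Applications

With $q=d$ and $\Psi=\{1\}$, Theorem 1 covers the joint distribution function. The band centered at the empirical distribution function, whose width is a posterior quantile of the supremum distance, therefore has asymptotically exact coverage.

For regression, let the response be $\tilde y=y_{c,1}$. Let each entry of the regressor vector $x$ be an affine function of the other continuous variables, with coefficients that may depend on $y_{-c}$. This allows an intercept, dummies, and interactions with dummies. Assume that $Fxx'$ is nonsingular. Define

$$b_P=(Pxx')^{-1}Px\tilde y,\qquad b_P(u)=\arg\min_bP\big[(\tilde y-x'b)(u-1\{\tilde y\le x'b\})\big].$$

At $P=P_n$ these are the least squares and quantile regression estimators.

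**Corollary 1.** *Under conditions 1, 2 and 4 of Theorem 1, the following limits hold in probability, uniformly in $m$.*

*(i) The posterior law of $\sqrt n(b_P-b_{P_n})$ converges to the centered normal law with variance*

$$(Fxx')^{-1}F\big[xx'(\tilde y-x'b_F)^2\big](Fxx')^{-1}.$$

*(ii) For $\epsilon\in(0,1/2)$, the posterior law of $\sqrt n(b_P(\cdot)-b_{P_n}(\cdot))$ converges in $\ell^\infty[\epsilon,1-\epsilon]$ to that of*

$$u\mapsto\Gamma(b_F(u))^{-1}\,\mathbb G\big[x(u-1\{\tilde y\le x'b_F(u)\})\big],\qquad \Gamma(b)=F\big[xx'f(x'b\mid x)\big].$$

The limits are the sampling distributions found by White (1980) and Angrist et al. (2006). Equal-tailed credible intervals thus have asymptotically exact coverage, without homoscedasticity and without linearity of conditional means or quantiles. The corollary concerns these projection coefficients. It does not cover a nonparametric conditional quantile at a fixed covariate value.

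## Appendix. Proofs

### A.1. Notation and the main reduction

Except in the proof of Theorem 2, the conditions of Theorem 1 are in force. We write $A\lesssim A'$ for $A\le n^{o(1)}A'$. A quantity is *negligible* if it is $O(n^{-r})$ for every $r$. Bounds are asserted for large $n$.

A small $\eta>0$ is fixed. Constants $C$ in exponents such as $n^{C\eta}$ do not depend on $\eta$, so these powers can be made arbitrarily small. Positive constants $c$ may depend on $\eta$ and may decrease from line to line. Put $\kappa_0=d/(2\beta+d)$.

Let $\mathbb B_r=\{|y_c|\le r\}$. By condition 2, there is $R=n^{o(1)}$, with $R\ge\log n$, such that $F[(1+|y_c|^4)1\{|y_c|>R\}]$ is negligible. Condition 1 implies $f\lesssim1$ on $\mathbb B_{6R}$.

A statement holds *with high probability* (w.h.p.) if there are sets of samples $\Omega_n$, with $F^n(\Omega_n)\to1$, on which its posterior probability tends to one uniformly in the sample and in $m$. We shrink $\Omega_n$ finitely many times. On $\Omega_n$, all $y_i\in\mathbb B_R$ and $f(y_i)\ge n^{-2}$.

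Consider polynomially many nonrandom functions $\xi$ that vanish off $\mathbb B_R$ and satisfy $|\xi|\lesssim1$. By Bernstein's inequality we may assume that, on $\Omega_n$,

$$|(P_n-F)\xi|\lesssim n^{-1/2},\qquad P_n|\xi|\lesssim F|\xi|+1/n. \tag{4}$$

Write $k_j=k_{\theta_j}$ and $\alpha_j=w_j/W$, where the $w_j$ are i.i.d. Gamma$(a,1)$ and $W=\sum_jw_j$. Let $\Pi_m$ be the prior of $(w_j,\theta_j)_{j\le m}$. For a nonnegative function $u$ with integral $|u|_1$, put

$$L(u)=\prod_{i=1}^n\frac{u(y_i)}{|u|_1},\qquad Z_m=\int L\Big(\sum_{j\le m}w_jk_j\Big)d\Pi_m .$$

Under the posterior, $W$ is still Gamma$(ma,1)$. Hence $\varrho=ma/W$ satisfies $|\varrho-1|\le m^{-1/3}$ w.h.p.

Let $\omega=1+2\max_{\psi_0\in\Psi}\sup_{\mathbb B_{6R}}|\psi_0|$, so that $\omega\lesssim1$.

**Proposition 1.** *Let $\mathcal F_n\subset\mathcal F$ be nonrandom and of polynomial cardinality. There are $\delta\in[n^{-C\eta},1]$ and $B\le n^{C\eta}$ with the following property. Draw $\delta^*$ uniformly from $[\delta/2,\delta]$, independently of everything else, and let $J=\{j:w_j>\delta^*\}$.*

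*For each $\psi\in\mathcal F_n$ there are vectors $b^\pm(\psi)\in\mathbb R^m$ that depend only on $J$ and $\theta_1,\dots,\theta_m$, vanish off $J$, and have entries bounded by $B\delta/m$. W.h.p., the functions $s^\pm_\psi=\sum_jb_j^\pm(\psi)k_j/p$ satisfy, for all $\psi\in\mathcal F_n$,*

$$\pm(P_n-P)\psi\le(P_n-P)s_\psi^\pm+n^{-1/2-c}, \tag{5}$$

$$P_n(s_\psi^\pm-\omega\mp\psi)^2+|Ps_\psi^\pm-\omega\mp F\psi|\le n^{-c}. \tag{6}$$

The proposition is proved in Section A.5 from the lemmas of Sections A.3 and A.4.

### A.2. Proofs of the main results

**Proof (Theorem 1).** The Hellinger bound is part of Lemma 5. For the main claim, it suffices to prove weak convergence along an arbitrary sequence of samples in $\Omega_n$ and values of $m$. Writing $\psi_0$ as the difference of $\psi_0+C(1+|y_c|^2)$ and $C(1+|y_c|^2)$, we may assume $\psi_0\ge0$.

The class $\mathcal F$ is a finite union of VC-subgraph classes with a square integrable envelope. It therefore has $2^{-j}$-nets in $L_2(F)$ of log-cardinality $O(j)$. Let $\mathcal F_n$ contain these nets for $2^{-j}\ge1/n$.

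Let $\mathcal F_n$ also contain, for every $\psi\in\mathcal F$, functions $\psi',\psi''$ with $\psi'\le\psi\le\psi''$ on $\mathbb B_R$ and $F|\psi''-\psi'|\lesssim1/n$. Polynomially many suffice: round the unit normals and offsets of the half-spaces to mesh $n^{-2}$, and move the offsets by $\pm1/n$.

Let $G$ be the event on which (5) and (6) hold, $|\varrho-1|\le m^{-1/3}$, and

$$\min_j|w_j-\delta^*|\ge\delta/(mn^\eta). \tag{7}$$

Inequality (7) fails with probability at most $4n^{-\eta}$, so $G$ holds w.h.p.

*First, we shift the weights.* Take a linear combination $b$ of the vectors $b^\pm(\psi)$, with boundedly many bounded coefficients. Let $s$ and $\xi$ be the same combinations of the $s_\psi^\pm$ and of the $\pm\psi$, and let $V=\operatorname{Var}_F\xi$. On $G$ we have $|s|\le CB$. By (4) and (6), $P_ns^2-(Ps)^2=V+O(n^{-c})$.

Let $\ell(t)$ be the log likelihood at $w(t)=w+t\,ma\,b/\sqrt n$. Then

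$$\ell(t)-\ell(0)=\sum_i\log\Big(1+\frac{t\varrho s(y_i)}{\sqrt n}\Big)-n\log\Big(1+\frac{t\varrho Ps}{\sqrt n}\Big).$$

Take $c\le\eta$ small enough and put $T=n^{c/4}$. On $G$, for $|t|\le T$,

$$\ell'(0)=\varrho\sqrt n(P_n-P)s,\qquad \ell''(t)=-V+O(n^{-c}).$$

Each weight moves by at most $CTB\delta/\sqrt n$. Since $\kappa_2<1/2$ and $\eta$ is small, this is less than the gap in (7). So $J$ and $b$ do not change, and $w\mapsto w(t)$ is an injective piecewise translation on $G$. Only weights above $\delta/2$ move, so the prior density changes by a factor $\exp\{O(TBm/\sqrt n)\}=1+o(1)$.

Let $E$ denote posterior expectation. A change of variables gives, for measurable $\zeta\ge0$,

$$E\big[1_Ge^{\ell(t)-\ell(0)}\zeta(\ell'(t))\big]\le(1+o(1))\,E\zeta(\ell'(0)). \tag{8}$$

With $\zeta=1$, this yields

$$E\big[1_Ge^{t\ell'(0)}\big]\le2e^{t^2V/2},\qquad|t|\le T. \tag{9}$$

*Second, we identify the limit.* Fix $\xi$. If $V=0$, (9) gives $\ell'(0)\to0$. Suppose $V>0$. By (9), $\ell'(0)$ is tight. By (8), every weak limit $\Lambda$ of its law satisfies

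$$\int e^{tx-t^2V/2}\zeta(x-tV)\,\Lambda(dx)\le\int\zeta\,d\Lambda$$

for all real $t$ and all continuous, compactly supported $\zeta\ge0$. This says that no translation increases the measure $e^{x^2/(2V)}\Lambda(dx)$. That measure is therefore translation invariant, and $\Lambda=N(0,V)$.

Put $X(\psi)=\sqrt n(P_n-P)\psi$ and $X^\pm(\psi)=\sqrt n(P_n-P)s_\psi^\pm$. By (5),

$$-X^--n^{-c}\le X\le X^++n^{-c}\quad\text{on }\mathcal F_n.$$

The combination $b^+(\psi)+b^-(\psi)$ has $V=0$. So (9) with $t=\pm T$ and a union bound give $\max_{\mathcal F_n}|X^++X^-|=O_P(\log n/T)$. Hence $\max_{\mathcal F_n}|X-X^+|\to0$ in posterior probability. By the Cramér–Wold device, the finite-dimensional laws of $X$ converge to those of $\mathbb G$ on the union of the nets, which is dense in $\mathcal F$.

*Third, we prove equicontinuity.* Consider $M\ge2$ increments of $\varrho X^+$, each between functions at $L_2(F)$ distance at most $\epsilon$. By (9), their maximum has expectation on $G$ at most $C(\epsilon\sqrt{\log M}+\log M/T)$. Chain through the $O(\log n)$ nets. The expected modulus of continuity on $\mathcal F_n$ at distance $\epsilon$ is then at most

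$$C\epsilon\sqrt{\log(1/\epsilon)}+C\log^2n/T.$$

Finally, if $\psi'\le\psi\le\psi''$ on $\mathbb B_R$, then Lemma 8 gives

$$X(\psi'')-\sqrt nP_n(\psi''-\psi')-o(1)\le X(\psi)\le X(\psi')+\sqrt nP_n(\psi''-\psi')+o(1).$$

By (4), $\sqrt nP_n(\psi''-\psi')\to0$ uniformly. Thus $X$ is asymptotically equicontinuous on $\mathcal F$ and converges weakly to $\mathbb G$ (van der Vaart and Wellner, 1996, Section 1.5). The same holds for $-X$. □

**Proof (Corollary 1).** Let $\Psi$ contain the entries of $x$, $xx'$ and $x\tilde y$. Part (i) follows by the delta method.

For (ii), put $M_P(b,u)=P[x(u-1\{\tilde y\le x'b\})]$. The sets $\{\tilde y\le x'b\}$ belong to $\mathcal A_1$. By Theorem 1 and Donsker's theorem, $\sqrt n(M_P-M_F)$ and $\sqrt n(M_{P_n}-M_F)$ are uniformly bounded in probability and asymptotically equicontinuous.

Conditions 1 and 2 imply that $f$ decays faster than any polynomial. Hence $\partial M_F/\partial b'=-\Gamma(b)$, and $\Gamma$ is continuous and positive definite. Convexity of the objective functions then gives uniform consistency of $b_P(\cdot)$ and $b_{P_n}(\cdot)$.

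We have $M_P(b_P(u),u)=0$. Almost surely, at most $\dim x$ sample residuals vanish, so $|M_{P_n}(b_{P_n}(u),u)|\lesssim1/n$. Expanding both equations around $b_F(u)$ and subtracting gives, uniformly in $u$,

$$\sqrt n\big(b_P(u)-b_{P_n}(u)\big)=\Gamma(b_F(u))^{-1}\sqrt n\,(M_P-M_{P_n})(b_F(u),u)+o_P(1).$$

Theorem 1 completes the proof. □

**Proof (Theorem 2).** (i) Let $\psi=1\{y_{c,1}\le0\}$. Choose a small open parameter ball $O$, with compact closure, such that $k_\theta^2/k_{\theta'}$ is integrable for all $\theta,\theta'\in O$. Every mixture over the closure of $O$ satisfies conditions 1 and 2 for all $\beta$.

For Lebesgue-almost every $j$-component mixture, the posterior is consistent for the number of components and, up to labels, for their parameters (Miller, 2022, Theorems 3.1 and 3.2). Let $f_j$ be such a mixture over $O$, with distribution $F_j$.

The $j$-component model is regular at $f_j$, because quadratic multiples of distinct normal densities are linearly independent. Let $\tilde\psi$ be the $L_2(F_j)$ projection of $\psi$ on its scores. By the parametric BvM theorem (van der Vaart, 1998, Chapter 10), the endpoints of the credible interval are

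$$F_j\psi+P_n\tilde\psi\pm z(F_j\tilde\psi^2/n)^{1/2}+o_P(n^{-1/2}),$$

where $z$ is the normal critical value.

Now let the data come from the contiguous alternative $f_j+t(k_\theta-f_j)/\sqrt n$, with $\theta\in O$ and $t>0$. By Le Cam's third lemma, $\sqrt n$ times the difference between the true value and the midpoint is asymptotically normal, with variance $F_j\tilde\psi^2$ and mean

$$t\int(\psi-F_j\psi-\tilde\psi)k_\theta .$$

The function $\tilde\psi$ is continuous and $\psi$ has a jump. By completeness of the normal family, the integral is nonzero for some $\theta\in O$. Choose $t$ large and then $n=n_j$ large. Under the resulting alternative, the interval comes within $n_j^{-1/2}$ of the true value with probability at most $1/j$.

Take $f_{j+1}$ to be a $(j+1)$-component mixture over $O$, in the consistency set and very close to this alternative, and repeat. If $n_j$ grows fast enough, $f_j$ converges in $L_1$ to a mixture $f$ over the closure of $O$ that is within $1/(jn_j)$ of the $j$th alternative. Under $f$, coverage at $n_j$ is at most $2/j$.

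(ii) Let $\phi_h$ be the $N(0,h^2)$ density and $\epsilon_j=2^{-j}h_j^{\beta+1}$, where $h_j\le1/2$ decreases rapidly. Put

$$f=\Big(1-\sum_j\epsilon_j\Big)\phi_1+\sum_j\epsilon_j\phi_{h_j}.$$

The series for $f/\phi_1$ converges in the $\beta$-Hölder norm, so conditions 1 and 2 hold.

Let $n=n_j=\lceil j^2/\epsilon_j^2\rceil$. Choose $h_j$ so small that $m_n\ge j$ and $2^j+h_{j-1}^{-2}\le\log n$. Then $h_j=n^{-1/(2\beta+2)+o(1)}$.

Let $f_{<j}$ be the $j$-component mixture obtained by setting $\epsilon_i=0$ for $i\ge j$. The $\chi^2$ divergence of $f$ from $f_{<j}$ is at most $C\epsilon_j^2/h_j$. Hence $\log\{L(f)/L(f_{<j})\}=O_P(j^2/h_j)$. Place $j$ components near those of $f_{<j}$, as in (14) below, and give the others weights below $n^{-3}$. This shows $Z_m\ge n^{-Cm}L(f_{<j})$.

Therefore $Z_m\ge\exp(-n^{\kappa'})L(f)$ with probability tending to one, for some $\kappa'<1/(\beta+1)$. Take $\kappa''\in(\kappa',1/(\beta+1))$. The prior probability that some precision exceeds $n^{\kappa''}$ is at most $m\exp(-cn^{\kappa''})$. By Markov's inequality, the posterior probability of this event tends to zero.

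Let $\chi(y)=\phi_1^{(r)}(y/h_j)$, with $r$ large and even. Integration by parts shows that a normal density with precision $H$ integrates $\chi$ to $O((h_j\sqrt H)^r)$. Thus $|P\chi|\le1/n$ with probability tending to one, whereas

$$F\chi=(1+o(1))\,\epsilon_j\int\phi_1^{(r)}\phi_1,\qquad\int\phi_1^{(r)}\phi_1\ne0.$$

The total variation of $\chi$ does not depend on $j$. So the supremum distance between the distribution functions is at least $c\epsilon_j\ge cj/\sqrt n$. □

### A.3. Approximation lemmas

Let $\phi_h$ be the $N(0,h^2I)$ density and $T_h$ convolution with it, in the dimension indicated by the context. The *size* of $\theta$ is $\max\{2,\|H\|,\|H^{-1}\|,|\mu|\}$. By (2), the density of $G_0$ is bounded below by a constant times a fixed negative power of the size. The size also has a finite moment of some positive order under $G_0$.

**Lemma 1.** *Suppose that $\rho>0$ and that the $\beta$-Hölder norm of $\log\rho$ on $\mathbb R^d$ is $\lesssim1$. There is $h_0=n^{-o(1)}\le1/2$, depending only on that bound, such that, with $h_j=2^{-j}h_0$,*

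$$\rho(y)\le Ce^{C|y-x|/h_0}\rho(x), \tag{10}$$

$$\rho=\sum_{j\ge0}T_{h_j}u_j,\qquad0\le u_j\le C2^{-j\beta}\rho,\qquad u_0\ge\rho/2. \tag{11}$$

**Proof.** Let $\|u\|_\rho$ be the supremum over $x$ of the Hölder norm of $u$ on the unit ball at $x$, divided by $\rho(x)$. After a dilation by a factor $n^{o(1)}$, we may assume $\|\rho\|_\rho\le C_0$ for a constant $C_0$. It then suffices to find a small constant $h_0$. Inequality (10) follows by iteration over unit balls, and it implies $\|T_hu\|_\rho\le C\|u\|_\rho$ for $h\le1$.

Fix an integer $r>\beta$. The operator $(I-T_h)^r$ annihilates polynomials of degree at most $\beta$. Taylor's formula and (10) give $|(I-T_h)^ru|\le Ch^\beta\|u\|_\rho\,\rho$.

Put $A_j=I-(I-T_{h_j})^r$. Since $T_{h_{j-1}}=T_{h_j}^4$, the difference $A_j-A_{j-1}$ equals $T_{h_j}(I-T_{h_j})^r$ times a fixed polynomial in $T_{h_j}$. Also, $A_0=T_{h_0}\sum_{i<r}(I-T_{h_0})^i$. Telescoping gives $u=\sum_jT_{h_j}v_j$, where

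$$|v_0-u|\le C_1h_0^{\min(\beta,1)}\|u\|_\rho\,\rho,\qquad|v_j|\le C_1h_j^\beta\|u\|_\rho\,\rho\quad(j\ge1).$$

Apply this to $u=\rho-2C_0C_1\sum_{j\ge1}h_j^\beta T_{h_j}\rho$. For small $h_0$, $\|u-\rho\|_\rho$ is small, so $\|u\|_\rho\le2C_0$. Then $u_0=v_0$ and $u_j=v_j+2C_0C_1h_j^\beta\rho$ satisfy (11). □

We apply Lemma 1, with a common $h_0$, to $\rho=\exp\{\chi\log(\xi_0f)\}$ on each box $l$. Here $\xi_0$ is $1$, $\omega$ or $\omega\pm\psi_0$, and $\chi$ is a smooth cutoff equal to one on $\mathbb B_{5R}$ and zero off $\mathbb B_{6R}$. On $\mathbb B_{5R}$ we have $\rho=\xi_0f$.

A *pure density* is a normal density in $y_c$ multiplied by $1\{y_{-c}=l\}$ for some $l$. It is *coarse* if its mean and precision satisfy

$$|\mu|\le2R,\qquad h_0^{-2}I\preceq H\preceq n^\eta I,\qquad f(\mu,l)\ge n^{-\eta}. \tag{12}$$

An *elementary function* is $\xi=\xi_01_A1\{y_{-c}=l\}1_{\mathbb B_R}$, with $\xi_0$ as above and $A\in\mathcal A_q$. Put $\|g\|_f^2=\int_{\mathbb B_R}g^2/f$.

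**Lemma 2.** *For every elementary $\xi$, we can write $\xi f=g_1+g_2+g_3$, with each $|g_i|\lesssim f$ on $\mathbb B_R$, so that, uniformly in $\xi$:*

1. *$g_1$ is a nonnegative mixture of coarse pure densities, with total mass $\lesssim1$;*
2. *$g_2=\int\varphi\,\nu(d\varphi)$, where $\nu\ge0$ is supported on pure densities of size at most $n^C$, and $\int(1+\|\varphi\|_f)\,d\nu\le n^{-c}$;*
3. *$\int|g_3|\lesssim1/n$.*

**Proof.** We first approximate the indicator of a half-line. For $0\le j\le j^*=\lceil\log_2n\rceil$, let $\sigma_j=2^{-j}$ and $t_j=\sigma_j\log n$. With $\Phi$ the standard normal distribution function, put

$$v_0=1_{[t_0,20R]},\qquad v_j(x)=1\{x\ge t_j\}\,\Phi\Big(\frac{t_{j-1}-x}{\sqrt3\,\sigma_j}\Big)\quad(j\ge1).$$

Then $\int v_j\lesssim\sigma_j$. Because $T_{\sigma_{j-1}}=T_{\sigma_j}T_{\sqrt3\sigma_j}$, the function $T_{\sigma_j}v_j$, for $j\ge1$, differs negligibly from

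$$T_{\sigma_j}1_{[t_j,\infty)}-T_{\sigma_{j-1}}1_{[t_{j-1},\infty)}.$$

So $v=\sum_jT_{\sigma_j}v_j$ is at most $2$, and it differs negligibly from $1_{[0,\infty)}$ on $[-10R,10R]\setminus[0,2t_{j^*}]$.

We now work within box $l$ and suppress it. On $\mathbb B_R$, up to boundaries, $A=\bigcap_{r\le q}\{e_r'y\ge c_r\}$ with unit vectors $e_r$ and $|c_r|\le2R$. In the series (11) for $\xi_0f$, keep the levels with $2^{-j\beta}\ge1/n$ and the centers $|x|\le3R/2$. Multiply the result by $\prod_rv(e_r'y-c_r)$. The product is $\lesssim f$ on $\mathbb B_R$, and its $L_1$ distance from $\xi f$ is $\lesssim1/n$.

This product is a sum over $n^{o(1)}$ choices of scales $(h,\sigma_{(1)},\dots,\sigma_{(q)})$. For each choice, it is a mixture over $(x,x_1,\dots,x_q)$ of

$$\gamma(y)=\phi_h(y-x)\prod_r\phi_{\sigma_{(r)}}(e_r'y-c_r-x_r),$$

with a nonnegative mixing density $\lesssim h^\beta f(x)\prod_rv_{(r)}(x_r)$.

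Each $\gamma$ is a multiple of a normal density with precision $h^{-2}I+\sum_re_re_r'/\sigma_{(r)}^2$ and some mean $\mu$. Its maximum is at most $n^C\exp\{-|\mu-x|^2/(2h_0^2)\}$. The terms with $|\mu-x|>h_0(\log n)^{2/3}$ therefore have negligible total mass, and we move them to $g_3$. The other terms have $|\mu|\le2R$ and, by (10), $f(x)\lesssim f(\mu)$. The coarse ones form $g_1$, and the rest form $g_2$.

Let $\sigma=\sigma_{(1)}$ be the smallest of the $\sigma_{(r)}$. Bounding the other factors by their maxima and using (10), we obtain

$$\|\gamma\|_f^2\le\frac{C}{f(x)\,h^d\sigma\prod_{r>1}\sigma_{(r)}^2}\ \phi_{(h^2+\sigma^2)^{1/2}}(e_1'x-c_1-x_1).$$

The integral of the last factor over $|x|\le2R$ is $\lesssim1$. By the Cauchy–Schwarz inequality, the same is true of its square root. So the contribution of one choice of scales to $\int\|\varphi\|_f\,d\nu$ is

$$\lesssim h^{\beta-d/2}\,\sigma^{1/2}\,\sup f(x)^{1/2},$$

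where the supremum is over the centers involved.

A term of $g_2$ has $\min(h,\sigma)\le Cn^{-\eta/2}$ or $f(x)\lesssim n^{-\eta}$. Since $\beta>d/2$, it follows that $\int\|\varphi\|_f\,d\nu\le n^{-c}$. Finally, the total mass of $\nu$ is $\int g_2$, which is at most $\|g_2\|_f$ plus a negligible term. □

**Lemma 3.** *There are polynomially many disjoint sets $U$ of parameter values, called cells, with the following properties.*

*(i) $G_0(U)\ge n^{-C\eta}$. For $\theta\in U$, the kernel $k_\theta$ differs negligibly, in the supremum and $L_1$ norms, from a pure density $\varphi_\theta$. This density has $|\mu|\le2R+1$ and satisfies the other bounds in (12) up to constant factors.*

*(ii) Given any probability measures $Q_U$ on the cells, every coarse $\varphi$ is within $n^{-10}$, in both norms, of $\sum_Uc_U\int k_\theta\,dQ_U$. The coefficients are measurable and $\sum_U|c_U|$ is uniformly bounded.*

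**Proof.** Take a grid of mesh $n^{-\eta}$ for the mean and precision of $y_c$, a large integer $r$, and a small constant $\epsilon$. Fix an interior point $z_l$ of each box. For each $l$, and each grid point within $r+1$ steps in every coordinate of a coarse parameter, define a cell by two requirements:

- the marginal parameter of $y_c$ lies in the cube of side $\epsilon n^{-\eta}$ around the grid point;
- given $y_c$, the latent vector is $N(z_l+\gamma_0+\gamma_1y_c,\Sigma)$, with $|\gamma_0|,\|\gamma_1\|\le R^{-2}$ and $I/2\preceq(\log n)^2\Sigma\preceq I$.

These parameters have size $\lesssim n^\eta$, so (2) gives the bound on $G_0(U)$. For $|y_c|\le5R$, the latent vector leaves $l$ with negligible probability. The marginal density is negligible elsewhere. This proves (i).

Near a coarse parameter, derivatives of order $r+1$ of the normal density with respect to the parameter are $O(n^{\eta(r+1+d)/2})$ in both norms. On the surrounding block of $r+1$ grid points in each coordinate, the Taylor polynomial of degree $r$ therefore has error $O(n^{-\eta(r+1-d)/2})$. This is at most $n^{-11}$ if $r$ is large.

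Tensor-product Lagrange interpolation on the block reproduces such polynomials. Now replace evaluation at each node by integration over its cube with respect to $Q_U$. In rescaled coordinates, this changes a fixed invertible Vandermonde matrix by $O(\epsilon)$. For small $\epsilon$, exact reproduction remains possible with bounded coefficients. This proves (ii). □

We need two more elementary facts. First, let $v$ be a finite positive measure in dimension $e$, and let $\Delta=h/\log n$. Then

$$\sum_{x\in\Delta\mathbb Z^e}\Delta^e\,T_hv(x)\,\phi_h(\cdot-x)=T_hT_hv \tag{13}$$

up to a uniformly negligible *relative* error. Indeed, $\phi_h(x-z)\phi_h(y-x)$ is, as a function of $x$, a multiple of a normal density with variance $h^2/2$, so Poisson summation applies.

Second, let $\theta^\circ=(\mu^\circ,H^\circ)$ have size at most $\varsigma$, and let $\epsilon$ be small. Comparing quadratic forms shows that, everywhere,

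$$k_\theta\ge(1-C\epsilon)k_{\theta^\circ}\quad\text{whenever}\quad|\theta-(\mu^\circ,(1-\epsilon)H^\circ)|\le\epsilon/(2\varsigma). \tag{14}$$

### A.4. Posterior lemmas

**Lemma 4 (adding components).** *Let $u$ be a nonnegative combination of kernels, possibly zero.*

*(i) Let $g$ be a nonnegative combination of $M\le n$ kernels or pure densities of polynomial size. If $|g|_1\le n$ and $|u+g|_1\ge1/2$, then*

$$\int L\Big(u+\sum_{j\le M}w_jk_j\Big)d\Pi_M\ge n^{-CM}e^{-|g|_1}L(u+g). \tag{15}$$

*(ii) There are a density $f_*$ and an integer $m_0=n^{\kappa_0+o(1)}$, neither depending on $\eta$, and $\delta=n^{-C\eta}$, such that the following holds on $\Omega_n$. First, $L(f_*)\ge\exp(-n^{\kappa_0+o(1)})L(f)$. Second, for every cell $U$ and $\log n\le N\le n$,*

$$\int_{D}L\Big(u+\sum_{j\le N+m_0}w_jk_j\Big)d\Pi_{N+m_0}\ge n^{-C\eta N-Cm_0}L\Big(u+\frac N{\log n}f_*\Big), \tag{16}$$

*where $D=\{\theta_j\in U\text{ and }w_j\in[\delta,2\delta]\text{ for all }j\le N\}$.*

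**Proof.** (i) A pure density is, up to a negligible relative error, bounded above by the kernel that has an independent $N(z_l,(\log n)^{-2}I)$ latent vector. By (14), with prior probability at least $n^{-C}$, the kernel $k_j$ exceeds $1-n^{-2}$ times the $j$th density in $g$.

Require also that $w_j$ exceed the $j$th coefficient of $g$ by an amount in $[n^{-3},2n^{-3}]$. All these requirements together have probability at least $n^{-CM}e^{-|g|_1}$. They lower the likelihood by at most a constant factor.

(ii) In the series (11) for $f$, keep the centers in $\mathbb B_{4R}$ and the levels with $h_j\ge h_*=n^{-1/(2\beta+d)}$. Let $f_*$ be the result, normalized to integrate to one. Then $|f_*/f-1|\lesssim h_*^\beta$ on $\mathbb B_R$, and $f_*$ has negligible mass elsewhere. The inequality $\log(1+x)\ge x-x^2$, valid for $|x|\le1/2$, and Chebyshev's inequality give the first claim.

Put $h=h_*/2$. We can write $f_*=T_hT_hv$, where the level $j=0$ ensures that $v\ge cf$ on $\mathbb B_{3R}$. For $\theta\in U$, we can also write $\varphi_\theta=T_hT_h\varphi_\theta'$ for a pure density $\varphi'_\theta$. By (10) and (12), $\varphi_\theta'\le n^{C\eta}f$ on $\mathbb B_{3R}$, and $\varphi'_\theta$ has negligible mass elsewhere.

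So, for $\delta=n^{-C\eta}$ with $C$ large enough, the function

$$v'=\frac N{\log n}v-\sum_{j\le N}w_j\varphi_{\theta_j}'1_{\mathbb B_{3R}}$$

is nonnegative on the event $D$.

Apply (13) to $v'$ on each box, and keep the lattice points in $\mathbb B_{5R}$. This gives a combination $g$ of $m_0=n^{o(1)}h_*^{-d}$ pure densities. The sum $\sum_{j\le N}w_jk_j+g$ agrees with $(N/\log n)f_*$ up to negligible errors, both in total mass and at the observations, where $f_*\ge n^{-3}$.

The event $D$ has prior probability at least $(c\,G_0(U)\delta^a)^N\ge n^{-C\eta N}$. Applying (15) to the remaining $m_0$ components proves (16). □

Define

$$\bar p=\max(p,f/2),\qquad r_p=f/\bar p-1,\qquad\mathcal S(g)=P_n(g/\bar p)-\int g .$$

The functional $\mathcal S$ is linear in $g$.

**Lemma 5 (concentration).** *For $n^{\kappa_1}\le m\le2n^{\kappa_2}$, the following hold w.h.p.*

*(i) At least three quarters of the components have size at most $\varsigma_n$, where $\varsigma_n=n^{o(1)}$ is nonrandom.*

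*(ii) $d_H^2(p,f)\le Cm\log n/n$ and $L(p)\le n^{Cm}L(f_*)$.*

*(iii) $P_nr_p^2\lesssim m/n$. For any polynomially many functions $\xi$ as in (4),*

$$|\mathcal S(\xi f)-(P_n-P)\xi|\lesssim m/n.$$

**Proof.** Use (16) with $u=0$ and $N=m-m_0$. Since $\kappa_1>\kappa_0$ and $\eta$ is arbitrary,

$$Z_m\ge\exp\{-o(m\log n)\}\,L(f). \tag{17}$$

For a nonrandom event $A$, the $F^n$-expectation of $\int_AL\,d\Pi_m/L(f)$ is at most $\Pi_m(A)$. By Markov's inequality and a union bound over $m$, events with prior probability at most $n^{-cm}$ are therefore excluded w.h.p.

For fixed $\epsilon>0$, the prior probability that a quarter of the sizes exceed $n^\epsilon$ is at most $2^m(Cn^{-c\epsilon})^{m/4}$. Letting $\epsilon\to0$ slowly proves (i).

The moment bound on the size shows in the same way that, w.h.p., the logarithms of the sizes sum to at most $Cm\log n$. By (14), kernels of size at most $\varsigma$ are covered by $(n\varsigma)^C$ brackets of $L_1$ width $n^{-3}$. Round each log size to an integer and each weight to mesh $n^{-4}$. The mixtures under consideration are then covered by $n^{Cm}$ brackets $[p^L,p^U]$ of $L_1$ width $n^{-2}$.

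Apply Markov's inequality to $\prod_i(p^U/f)^{1/2}(y_i)$ and take a union bound. For all these mixtures,

$$\log\{L(p)/L(f)\}\le-nd_H^2(p,f)/2+Cm\log n.$$

With (17) and Lemma 4(ii), this proves (ii).

The function $r_p$ is monotone in $p$ and satisfies $|r_p|\le1$ and $Fr_p^2\le Cd_H^2(p,f)$. Across a bracket it changes by at most $4n^{-2}$ in $L_1(F)$. Bernstein's inequality and a union bound over the brackets give

$$P_nr_p^2+|(P_n-F)(\xi r_p)|\lesssim m/n.$$

Finally,

$$\mathcal S(\xi f)-(P_n-P)\xi=(P_n-F)(\xi r_p)+\int\xi\Big(\frac{f^2}{\bar p}-2f+p\Big).$$

The expression in parentheses equals $(f-p)^2/p$ if $p\ge f/2$ and equals $p$ otherwise. In both cases it lies between $0$ and $C(\sqrt p-\sqrt f)^2$. This proves (iii). □

**Lemma 6 (removing components).** *On $\Omega_n$, for $n^{\kappa_1}\le m\le n^{\kappa_2}$ and $1\le N\le m/10$,*

$$Z_{m+N}\le\exp\{CN+n^{o(1)}\}\,Z_m.$$

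**Proof.** Call a component regular if its size is at most $\varsigma_n$ and $w_j\le8a$.

Apply (13) in $\mathbb R^{\bar d}$ with $h=\varsigma_n^{-1/2}/2$, and keep the lattice points within distance $\varsigma_n^2R\log n$ of the origin. There are $m_1=n^{o(1)}$ of them. A regular kernel is at least $\exp(-C\varsigma_n^3R^2)$ on $\mathbb B_R$, so the discarded terms are relatively negligible there. Hence any nonnegative combination of regular kernels can be replaced by a combination of these $m_1$ kernels, with negligible relative errors in its mass and at the observations.

Consider the posterior in $\mathcal M_{m+N}$. By Lemma 5(i), with probability at least $1/2$ we have $1\le W\le2a(m+N)$ and at least half of the components are regular. By exchangeability, the event that $W\ge1$ and the last $N+m_1$ components are all regular has posterior probability at least $4^{-N-m_1}/2$.

On this event, replace those components as above. Then apply (15) with $M=m_1$ and with $u$ the weighted sum of the first $m-m_1$ components. Integration gives

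$$4^{-N-m_1}Z_{m+N}\le Cn^{Cm_1}e^{C(N+m_1)}Z_m.\qquad\square$$

**Lemma 7 (every cell is occupied).** *There is a constant $C_2$ such that, w.h.p., every cell $U$ contains at least $N=\lceil mn^{-C_2\eta}\rceil$ components with $w_j\ge\delta$.*

**Proof.** Fix $U$, and call $j$ flagged if $\theta_j\in U$ and $w_j\ge\delta$. In $\mathcal M_m$, let $A$ be the event that fewer than $N$ indices are flagged, $W\ge am/2$, and $L(p)\le n^{Cm}L(f_*)$.

Put $u=Wp$. The weight of $f_*$ in the normalized sum $u+(N/\log n)f_*$ is at most $CN/(m\log n)$. So, on $A$, concavity of the logarithm gives

$$L\big(u+(N/\log n)f_*\big)\ge e^{-CN}L(p).$$

Now consider $\mathcal M_{m+N+m_0}$. For an $N$-element subset $I$ of $\{1,\dots,m+N\}$, let $A_I$ be the event that all indices in $I$ are flagged and fewer than $N$ of the other $m$ indices in this set are flagged. At most $\binom{2N}N\le4^N$ of these events occur simultaneously. By symmetry, $\int_{A_I}L\,d\Pi_{m+N+m_0}$ does not depend on $I$. Therefore (16) gives

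$$\binom{m+N}N\,n^{-C\eta N-Cm_0}e^{-CN}\int_AL\,d\Pi_m\le4^NZ_{m+N+m_0}.$$

For small $\eta$ we have $m_0\log n\le N$. By Lemma 6, the posterior probability of $A$ is at most $(Cn^{C\eta}N/m)^N$. The constant in the exponent $C\eta$ does not depend on $C_2$, so this is at most $e^{-N}$ for $C_2$ large enough. A union bound over the cells and Lemma 5(ii) complete the proof. □

**Lemma 8 (tails).** *W.h.p., $P[(1+|y_c|^2)1\{|y_c|>R\}]\le n^{-1/2-c}$.*

**Proof.** By Lemma 5(ii), $P(|y_c|>R)\lesssim m/n$. For small $\epsilon>0$, this handles the region $|y_c|\le n^\epsilon$.

By (3), $\max_j\tau_j\le\log^2n$ w.h.p. Condition on such $\tau_j$, on the latent variables, and on the allocation of observations to components, with counts $n_j$. Then the weights are independent of the $\theta_j$, with means $(n_j+a)/(n+ma)$, and each $\theta_j$ is Normal–Wishart.

Consider a continuous coordinate of component $j$. Its variance is at most $C(\tau_j+n_jR^2)$ divided by a $\chi^2$ variable with $\nu_0+n_j-\bar d+1$ degrees of freedom. Its mean is conditionally normal, with center $O(R)$ and with that variance divided by $n_j+\tau_j\lambda_0$. It follows that

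$$E\int(1+|y_c|^2)^rk_j\lesssim1$$

for $r=1$ and all $j$, because $\nu_0>\bar d+1$. The same bound holds for any fixed integer $r$ when $n_j\ge2r$.

The components with $n_j<2r$ thus contribute $\lesssim m/n$ in expectation. On $|y_c|>n^\epsilon$, the others contribute $\lesssim n^{-2\epsilon(r-1)}$. Take $r$ large and apply Markov's inequality. □

### A.5. Proof of Proposition 1

The complement of an intersection of $q$ half-spaces is a disjoint union of at most $q$ such intersections. So $(\omega\pm\psi)1_{\mathbb B_R}$ is a sum of boundedly many elementary functions. By Lemma 8,

$$(P_n-P)\big[(\omega\pm\psi)1_{\mathbb B_R}\big]=\pm(P_n-P)\psi+O(n^{-1/2-c}).$$

It therefore suffices to find, for each of polynomially many elementary $\xi$, a function $s=\sum_jb_jk_j/p$ of the required form such that, w.h.p. and simultaneously,

$$(P_n-P)\xi\le(P_n-P)s+n^{-1/2-c},\qquad P_n(s-\xi)^2+|Ps-F\xi|\le n^{-c}. \tag{18}$$

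Write $\xi f=g_1+g_2+g_3$ as in Lemma 2. By (4), $|\mathcal S(g_3)|\lesssim1/n$.

*The coarse part.* Take $\delta$ from Lemma 4 and $N$ from Lemma 7. Let $J_U=\{j\in J:\theta_j\in U\}$. W.h.p., $|J_U|\ge N$ for every $U$; if this fails, set $b=0$.

Apply Lemma 3(ii) with $Q_U$ uniform on $\{\theta_j:j\in J_U\}$, and integrate the coefficients against the mixing measure of $g_1$. This gives a vector $b$ that depends only on $J$ and the $\theta_j$, vanishes off $J$, and has $|b_j|\lesssim1/N$. The function $\sum_jb_jk_j=sp$ is within $n^{-9}$ of $g_1$ in the supremum and $L_1$ norms.

Thus $|b_j|\le B\delta/m$ and $|s|\le CB$ for a suitable $B\le n^{C\eta}$. Since $r_p=1$ on $\{p<f/2\}$, Lemma 5(iii) gives $P_n(p\ne\bar p)\lesssim m/n$. Therefore

$$|\mathcal S(g_1)-(P_n-P)s|\lesssim Bm/n. \tag{19}$$

*The fine part.* Let $(w_0,\theta_0)$ be one additional component with law $\Pi_1$. The posterior expectation of

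$$\int\frac{L(Wp+w_0k_{\theta_0})}{L(p)}\,d\Pi_1$$

is $Z_{m+1}/Z_m$. By Lemma 6 and Markov's inequality, this integral is at most $\exp(n^{o(1)})$ w.h.p.

On that event, apply (15) with $g=W\lambda\varphi$. Simultaneously for all pure densities $\varphi$ of size at most $n^C$ and all $\lambda\in(0,1]$,

$$\sum_i\log\Big(1+\frac{\lambda\varphi(y_i)}{p(y_i)}\Big)-n\lambda\le n^{o(1)}+W\lambda.$$

Replace $p$ by $\bar p\ge p$, and use $\log(1+x)\ge x-\min(x,x^2)$ for $x\ge0$. This gives

$$\mathcal S(\varphi)\le\frac{n^{o(1)}}{n\lambda}+\frac Wn+4P_n\min\Big(\frac\varphi f,\frac{\lambda\varphi^2}{f^2}\Big).$$

Choose $\lambda=n^{-1/2}(1+\|\varphi\|_f)^{-1}$ and integrate with respect to $\nu$. The inequality is preserved because $\nu$ is nonnegative.

The nonrandom function $1_{\mathbb B_R}\int\min(\varphi/f,\lambda\varphi^2/f^2)\,d\nu$ is bounded by $1_{\mathbb B_R}g_2/f\lesssim1$. Its mean under $F$ is at most $n^{-1/2}\int\|\varphi\|_f\,d\nu$. Lemma 2 and (4) therefore give

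$$\mathcal S(g_2)\le n^{-1/2-c}. \tag{20}$$

For small $\eta$, $Bm/n\le n^{-1/2-c}$. So Lemma 5(iii), (19) and (20) prove the first inequality in (18).

For the second, write

$$s-\xi=s\Big(1-\frac p{\bar p}\Big)+\frac{sp-g_1}{\bar p}-\frac{g_2+g_3}{\bar p}+\xi r_p.$$

By (4) and Lemmas 2 and 5, the squared $L_2(P_n)$ norms of the four terms are $\lesssim B^2m/n$, $1/n$, $n^{-c}$ and $m/n$, respectively. Finally,

$$|Ps-F\xi|\le n^{-9}+\int g_2+\int|g_3|\le n^{-c}.\qquad\square$$
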